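# The Limits of the Long Knife: Query Lower Bounds for Multi-layered Cake Cutting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents can divide a two-layered cake without envy using a constant number of queries. We study how far this extends to $n$ agents and $n$ layers, when the division must be complete, non-overlapping, contiguous in each layer, and envy-free up to $\varepsilon$. Valuations are additive, with densities bounded above and away from zero. For every fixed $n\ge5$, we show that deterministic protocols need $\varepsilon^{-1+o(1)}$ queries, even with long knives. The exponent is optimal, since $O(1/\varepsilon)$ queries suffice whenever an envy-free division exists. For four agents, we prove the same bound with short knives only, and $\Omega(\varepsilon^{-1/3})$ with long knives. For three agents, we prove $\Omega(\varepsilon^{-1/2})$ with short knives only. We also answer a question of Hosseini, Igarashi, and Searns: for three or more agents, no finite deterministic protocol always finds a majority switching point.

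## 1 Introduction

Suppose that three technicians must staff three stations throughout a day. Every station is always attended, nobody works at two stations at once, and nobody returns to a station after leaving it. Each technician has her own view of which station is pleasant at which hour. Their manager wants a schedule without envy, and can learn these views only by asking questions.

Hosseini, Igarashi, and Searns (2020) modeled such problems as *multi-layered cake cutting*. They introduced two kinds of queries: a *short knife* moves over one layer, and a *long knife* moves over several layers at once. With a long knife, they extended cut-and-choose to two agents and two layers. Igarashi and Meunier (2021) later proved that an envy-free schedule exists whenever the number of agents is a prime power and is at least the number of layers. They also showed how to find an $\varepsilon$-envy-free schedule for three agents and two layers with $O(\log^2(1/\varepsilon))$ queries, under monotone Lipschitz valuations.

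One might hope for a similar protocol for the three technicians. After all, a single-layered cake admits polylogarithmic protocols for up to five agents (Mackenzie and Suzuki, 2026). This leads to our question:

> *For which numbers of agents does cut-and-choose have an efficient counterpart, when there are as many layers as agents?*

### 1.1 Our Results

With short knives, polynomially many queries in $1/\varepsilon$ are necessary from three agents on. With long knives, they are necessary from four agents on. Table 1 lists the bounds. The deterministic bounds in its last two rows are tight up to the $o(1)$ term: one cannot do much better than reading every valuation on an $\varepsilon$-grid.

| Agents and layers | Knives | Deterministic | Randomized | |
|---|---|---|---|---|
| $3$ | short | $\Omega(\varepsilon^{-1/2})$ | $\Omega(\varepsilon^{-1/3})$ | Thm. 2 |
| $4$ | short and long | $\Omega(\varepsilon^{-1/3})$ | $\Omega(\varepsilon^{-1/5})$ | Thm. 3 |
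| $4$ | short | $\varepsilon^{-1+o(1)}$ | $\varepsilon^{-1/2+o(1)}$ | Thm. 4 |
| any fixed $n\ge5$ | short and long | $\varepsilon^{-1+o(1)}$ | $\varepsilon^{-1/2+o(1)}$ | Thm. 4 |

*Table 1: Query lower bounds for complete, feasible, contiguous $\varepsilon$-envy-free multi-allocations. All hard instances have densities in $[\frac1{2n},\frac3{2n}]$ and admit an exactly envy-free solution.*

We also consider *majority switching points*, on which Hosseini et al. base their contiguous proportional allocations. They asked whether such a point can be found with a bounded number of queries. For three or more agents, we show that no deterministic protocol always finds one, even with an unbounded finite number of queries (Theorem 1).

### 1.2 Related Work

For a single layer and at least three agents, no finite protocol finds an exactly envy-free contiguous division (Stromquist, 2008). Approximate divisions take polylogarithmically many queries for three agents (Brânzei and Nisan, 2022), four agents (Hollender and Rubinstein, 2025), and five agents (Mackenzie and Suzuki, 2026; see also Filos-Ratsikas et al., 2026).

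The closest result to ours is the $\Omega(\varepsilon^{-1/3})$ lower bound of Mackenzie and Suzuki (2026) for seven or more additive agents. It holds for deterministic and randomized protocols, and it carries over to layered cakes by adding worthless layers. For $n$ agents and $n$ layers, we raise its exponent and reach the cases $3\le n\le6$. Hollender, Maystre, and Risse (2026) proved a polynomial lower bound for three agents with non-additive valuations, using the crossing-curves problem of Adler, Daskalakis, and Demaine (2016). Farhadi and Hajiaghayi (2026) proved an impossibility for signed valuations, which relies on unbounded total variation.

We borrow several ideas. The curves of Section 4.2 adapt the routing of Hollender et al. Giving each agent two slices along a cycle and summing the envy inequalities is a device of Kawase, Roy, and Sanpui (2026). Mackenzie and Suzuki combined these two ideas, and our three-agent bound follows their plan. The arguments of Section 4.1 draw on the robust graphs of Erdős, Graham, and Szemerédi (1975) and the random paths of Aldous (1983).

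Two ingredients are new. A third cut compresses long detours of the curves into short ones, which yields the optimal exponent. Winding the curves into a spiral defeats the long knife with only four agents.

Theorem 1 is related to a result of Segal-Halevi and Suksompong (2023), who rule out finite protocols for dividing a cake between two groups under general closed preferences. Our proof concerns additive valuations and uses a field argument in the spirit of Chèze (2019).

## 2 Our Model

There are $n$ *agents* and $m$ *layers*, each a copy of $[0,1]$. Agent $i$ has an integrable density $v_{ij}$ on layer $j$, and $V_{ij}(I)$ denotes its integral over $I$. Values add over layers, and the whole cake is worth $1$ to every agent. An instance is *moderate* if all densities lie in $[\frac1{2m},\frac3{2m}]$. We treat $n$ and $m$ as constants, and $\|\cdot\|$ is the maximum norm.

A *multi-allocation* $(\mathcal A_1,\dots,\mathcal A_n)$ is *valid* if it is

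- *complete*: the bundles partition the cake;
- *contiguous*: each bundle meets each layer in one possibly empty interval;
- *feasible*: the intervals in a bundle do not overlap in time.

Shared endpoints are ignored.

**Fairness.** A multi-allocation is *$\varepsilon$-envy-free* if $V_i(\mathcal A_i)\ge V_i(\mathcal A_{i'})-\varepsilon$ for all $i,i'$. It is *envy-free* if this holds with $\varepsilon=0$.

**Switching points.** For even $m$, the piece $LR(x)$ consists of $[0,x]$ in the first $m/2$ layers and $[x,1]$ in the others. Its complement is $RL(x)$. A point $x$ is a *majority switching point* if each of these two pieces is weakly preferred to the other by at least $\lceil n/2\rceil$ agents.

**Computational model.** For $\sigma\in\{-1,0,1\}^m$, let
$$U_{i,\sigma}(x)=\sum_j\sigma_jV_{ij}([0,x]).$$
An *eval* query returns $U_{i,\sigma}(x)$. A *cut* query with parameters $x,r$ returns the least $y\ge x$ with $U_{i,\sigma}(y)=r$, or reports that there is none. Answers are exact reals.

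**Short and long knives.** A *short* query has a standard unit vector as $\sigma$. A *long* query may use any $\sigma$. Each query of Hosseini et al. is simulated by two of ours of the same kind. Our long knife may also start anywhere and act on any set of layers, which only strengthens the lower bounds.

An *$\varepsilon$-protocol* must output a valid $\varepsilon$-envy-free multi-allocation on every moderate instance that admits a valid envy-free one. If $n\ge m$ is a prime power, every instance does (Igarashi and Meunier, 2021, Theorem 1). A randomized protocol must succeed with probability at least $2/3$. We count queries in the worst case. The usual grid argument gives an upper bound.

**Lemma 1.** *There is a deterministic $\varepsilon$-protocol using $O(1/\varepsilon)$ short eval queries.*

*Proof.* Evaluate each $V_{ij}([0,x])$ at the multiples of $1/\lceil12/\varepsilon\rceil$, and interpolate linearly. This estimates every contiguous bundle within $\varepsilon/4$. Hence some valid multi-allocation is $\varepsilon/2$-envy-free for the estimates. Any such multi-allocation is $\varepsilon$-envy-free for the true valuations. ∎

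## 3 Finding a majority switching point

For two agents, any point at which one agent is indifferent is a majority switching point, and a long knife finds it. The situation changes with a third agent.

**Theorem 1.** *Let $n\ge3$ and let $m$ be even. No deterministic protocol using short and long queries finds a majority switching point of every moderate instance after finitely many queries.*

*Proof.* We build an instance for each $\xi\in[\frac13,\frac23]$. Choose rationals $0=l_0<l_1<\cdots$ with $\xi-l_k\in[\frac134^{-k},\frac234^{-k}]$. Then $l_{k+1}-l_k\ge\frac164^{-k}$. Divide $[l_k,l_{k+1}]$ equally by nodes numbered $0,\dots,n+1$.

Let $\psi_i$ equal $0$ at node $i$, equal $4^{-k-1}$ at node $n+1$, and equal $4^{-k}$ at the other nodes. Interpolate linearly. On $(\xi,1]$, use the mirrored construction with negated values, and put $\psi_i(\xi)=0$. Then $\psi_i$ is $6(n+1)$-Lipschitz, with $\psi_i(0)=1$ and $\psi_i(1)=-1$.

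Let $\delta=1/(24m(n+1))$ and $\kappa=(1+2\delta)/m$. Agent $i$ has density $\kappa+\delta\psi_i'$ on layer 1 and $\kappa$ elsewhere. This instance is moderate, and
$$V_i(LR(x))-V_i(RL(x))=2\delta\psi_i(x).$$
At each $x<\xi$, all agents but at most one strictly prefer $LR(x)$. The symmetric statement holds for $x>\xi$. So $\xi$ is the only majority switching point.

Now fix a query with parameters $x,r$. We claim that, whatever $\xi$ is, a numerical answer lies in the countable field $\mathbb Q(x,r)$. Write $S=\sum_j\sigma_j$, so that
$$U_{i,\sigma}(y)=\kappa Sy+\sigma_1\delta(\psi_i(y)-1).$$
Away from $\xi$, this function is piecewise affine with rational coefficients. Since also $\psi_i(\xi)=0$, the claim holds for eval queries.

Suppose a cut query returns $y>x$. If $y\ne\xi$, the slope just left of $y$ is nonzero by minimality, so $y\in\mathbb Q(r)$. If $y=\xi$ and $S\ne0$, then $\kappa S\xi-\sigma_1\delta=r$, and again $y\in\mathbb Q(r)$. The case $y=\xi$ and $S=0$ contradicts minimality, because zeros of $\psi_i$ accumulate at $\xi$ from the left.

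Each query thus has countably many possible answers on this family. A deterministic protocol therefore has countably many finite runs, and countably many outputs. It fails for all but countably many $\xi$. ∎

## 4 Hiding a path in a layered cake

From now on $m=n$. We first show that the end of a hidden path is hard to find. We then encode the path in curves, and the curves in valuations.

### 4.1 Hidden paths

Call the integers $0,\dots,M$ *cells*, and let $\Gamma$ be a finite set of positive integers. A *$\Gamma$-path* $P$ is a sequence $0=p_0<\dots<p_\ell\le M$ whose *gaps* $c_i=p_{i+1}-p_i$ lie in $\Gamma$. A *probe* at a cell tells whether it lies on $P$ and, if so, gives its neighbors on $P$. The task is to name $p_\ell$.

**Lemma 2.** *A deterministic algorithm needs*

1. *at least $M$ probes if $\Gamma=\{1,\dots,M\}$;*
2. *at least $M/(8dB)$ probes if $\Gamma=\{1,B,\dots,B^{d-1}\}$ and $M=B^d$, for integers $B\ge2$ and $d\ge1$.*

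*Proof.* We begin with part 2. Let $Q$ be the set of cells probed so far, and let $\theta=1/(4dB)$. Call a cell *clear* if every integer interval $I$ containing it has $|I\cap Q|\le\theta|I|$. Clear cells are unprobed. The other cells are covered by intervals violating this inequality, and a minimal such cover uses each integer at most twice. So at most $2|Q|/\theta=8dB|Q|$ cells are not clear.

We claim that any two clear cells $u<w$ are joined by steps from $\Gamma$ that avoid $Q$. This is immediate if $w-u=1$. Otherwise choose $r\le d-1$ with $2B^r\le w-u<2B^{r+1}$. Draw $J$ uniformly from $\{0,\dots,B^r-1\}$. Let $J'$ in the same range satisfy $J+J'\equiv w-u\pmod{B^r}$, so $J'$ is also uniform.

Walk from $u$ to $u+J$ according to the base-$B$ digits of $J$, taking smaller steps first. Walk backward from $w$ to $w-J'$ in the same way. Join the two walks by steps of size $B^r$.

For $s<r$, the cells reached in the first walk by steps of size $B^s$ lie in $[u,u+B^{s+1})$ and are congruent to $u+J$ modulo $B^s$. That interval contains at most $\theta B^{s+1}$ probed cells, and each is reached by such a step with probability at most $B^{-s}$. These steps therefore hit at most $\theta B$ probed cells in expectation. The backward walk satisfies the same bound. The middle part lies in $[u,w]$ and similarly contributes at most $2\theta B$. The total is at most $(2r+2)\theta B\le\frac12$, so some choice of $J$ avoids $Q$.

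> **Adversary.** Maintain a path that ends at the smallest clear cell, starting with the path $(0)$.
> *Step 1.* When a cell $v$ is probed, let $w$ be the smallest cell that is clear for $Q\cup\{v\}$.
> *Step 2.* Extend the path to $w$, avoiding $Q$.
> *Step 3.* Answer according to the extended path, and add $v$ to $Q$.

Step 2 is possible because $w$ is also clear for $Q$. It changes no earlier answer, since neither the old endpoint nor any added cell lies in $Q$. If $8dB|Q|\le M-1$, two clear cells remain. The current path and its extension to another clear cell then both fit all answers, and their endpoints differ.

For part 1, use the same adversary with "clear" meaning "unprobed". ∎

**Lemma 3.** *Let $H$ be a positive integer with $M\ge2H^2$. Suppose that every integer in $[H,2H)$ is a sum of at most $b$ elements of $\Gamma$, with repetition allowed. Then a randomized algorithm with success probability $2/3$ needs at least $2H/(9b)-1$ probes.*

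*Proof.* Fix one such sum for each integer in $[H,2H)$. Draw $D_1,\dots,D_H$ independently and uniformly from this range, and concatenate their sums to form a path. Let $u_t=D_1+\dots+D_t$. It suffices to consider a deterministic algorithm on this distribution. Count its output as a final probe, and suppose that it makes $q\le H$ probes in total.

Consider a modified run in which probe $t$ is answered truthfully if its cell is below $u_t$, and by "not on the path" otherwise. In this run, the location of probe $t$ depends only on $D_1,\dots,D_{t-1}$. Call the probe *lucky* if it is a path cell at or beyond $u_t$.

Fix all the draws except $D_t$. The path cells from $u_t$ onward then form a fixed set translated by $D_t$. This set has at most $2b+1\le3b$ elements among any $H$ consecutive integers. So probe $t$ is lucky with probability at most $3b/H$.

If no probe is lucky, the true run equals the modified run and does not output $u_H$. Hence $3bq/H\ge2/3$. ∎

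### 4.2 From paths to curves

A *gauge* for $\Gamma$ consists of weights $\lambda(c)\ge2$ and a continuous nondecreasing function $g$ with $g(t)=t$ for $t\le1$. We require, for all $c,c'\in\Gamma$,
$$
\begin{aligned}
g(11c-7)&\le\lambda(c)-1,\\
g(11c-4)&\ge\lambda(c)+1,\\
g(11(c+c'-1))&\ge\lambda(c)+\lambda(c')+1.
\end{aligned}\tag{1}
$$
Let $\Lambda$ be the largest weight. We use two gauges.

- The *linear gauge*, for any $\Gamma$, has $g(t)=t$ and $\lambda(c)=11c-6$.
- The *compressed gauge*, for $\Gamma=\{1,B,\dots,B^{d-1}\}$, has $\lambda(B^r)=2\cdot3^r$. For $c\in\Gamma$, set $g(11c-7)=\lambda(c)-1$ and $g(11c-4)=2\lambda(c)+1$. Interpolate linearly from $g(1)=1$, and keep $g$ constant after the last of these points.

The compressed $g$ is nondecreasing and $\Lambda$-Lipschitz. It satisfies the last condition of (1) because $c+c'-1\ge\max(c,c')$. Its advantage is that $\Lambda<3^d$, however large $B$ is.

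Given a path and a gauge, we define a *red* and a *blue* polygonal curve. Their points have a *position*, a *level*, and a *weight*, written $(x,h,f)$ for red and $(y,h',f')$ for blue. Each curve has one *block* for every cell $v$, covering positions $11v$ to $11v+11$.

If $v\notin P$, the red block stays at level 2 and the blue block at level 1, both with weight 0. If $v=p_i$, the blocks pass through the following points, with positions measured from $11v$:
$$
\begin{aligned}
\text{red: }&(0,2,0),\ (3,2,0),\ (4,0,0),\ (9,0,\lambda^+),\ (10,2,\lambda^+),\ (11,2,0);\\
\text{blue: }&(0,1,0),\ (1,1,\lambda^-),\ (2,3,\lambda^-),\ (7,3,0),\ (8,1,0),\ (11,1,0).
\end{aligned}
$$
Here $\lambda^-=\lambda(c_{i-1})$ and $\lambda^+=\lambda(c_i)$, except that $\lambda^+=0$ for $i=\ell$. Block 0 is shortened so that red starts at $(4,0,0)$ and blue at $(7,3,0)$. One probe determines a block, and the endpoints of blocks do not depend on $P$.

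Let $X=11(M+1)$. We allow the curves to be extended by *tails* of weight 0 within these regions:

| | Initial tail | Final tail |
|---|---|---|
| red | $x\le4,\ h\le0$ | $x\ge X,\ h\ge2$ |
| blue | $y\le7,\ h'\ge3$ | $y\ge X,\ h'\le1$ |

For a red point and a blue point, put $E=g(y-x)-f-f'$.

**Lemma 4.** *If $|h-h'|<1$ and $|E|<1$, then the red point lies in block $p_\ell$ and in no other block. Moreover, some pair of points in the two blocks of $p_\ell$ has $h=h'$ and $E=0$.*

*Proof.* For the second statement, take $x=y=11p_\ell+9.5$.

For the first, we begin with the final tails. If red is on its final tail, then $h'>1$. This gives $y\le X-3$ and $E\le-1$, a contradiction. If blue is on its final tail, then $h<2$. So red is on its initial tail or in the block of some $p_i$. On the initial tail, $E\ge1$. In block $p_i$ with $i<\ell$, we have $y-x\ge11c_i$ and $f\le\lambda(c_i)$, so again $E\ge1$. Only block $p_\ell$ remains.

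Now suppose that neither point is on a final tail. Then $h\le2$ and $h'\ge1$, which force $h>0$ and $h'<3$. Consequently, for some $i,j$,
$$x\in[11p_i+9,\ 11p_{i+1}+4],\qquad y\in[11p_j+7,\ 11p_{j+1}+2],$$
where an upper limit is read as $X$ when the index is $\ell$. If $f>0$, then $x\le11p_i+11$ and $f\le\lambda(c_i)$. If $f'>0$, then $y\ge11p_{j+1}$ and $f'\le\lambda(c_j)$.

*Case $j<i$.* Here $y-x\le-7$, so $E\le-1$.

*Case $j>i$.* According to whether neither weight, only $f$, only $f'$, or both weights are positive, $y-x$ is at least
$$3,\qquad 11c_i-4,\qquad 11c_j-4,\qquad\text{or}\qquad 11(c_i+c_j-1).$$
By (1) and $g(1)=1$, each possibility gives $E\ge1$.

*Case $j=i$.* We have $h<2$ or $h'>1$, so one point lies on a segment where its level changes. If that level is falling, then $x\ge11p_{i+1}+3$ or $y\le11p_i+8$. Either gives $y-x\le-1$ and $E\le-1$. If it is rising and $i<\ell$, that point has weight $\lambda(c_i)$ while $y-x\le11c_i-7$. Again $E\le-1$. The only remaining possibility is the rising red segment in block $p_\ell$.

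In both surviving cases $h<2$, so the red point is not a common endpoint of two blocks. ∎

### 4.3 From curves to cakes

When $m=n$, a valid multi-allocation gives every agent exactly one layer at almost every time. A density common to all layers then adds the same amount to every bundle. The remaining part of the valuation may therefore be negative, although all densities are positive. We put this part in layer 1.

A valid multi-allocation divides layer 1 by cuts $0=a_0\le\dots\le a_n=1$ into *slices* $[a_{j-1},a_j]$, one per agent. Arrange the indices in the cyclic order
$$1,\ 3,\ 5,6,\dots,n,\ 2,\ 4,$$
omitting those greater than $n$, and let $s(i)$ follow $i$. Agent $i$ will want only slices $i$ and $s(i)$.

Let $W=\{z\in\mathbb R^n:\sum_jz_j=0\}$. It has a basis $e_1,\dots,e_{n-1}$, where $e_k$ has entry $1$ at $k$, entry $-1$ at $k+1$, and zeros elsewhere. Put $\partial_iz=z_i-z_{s(i)}$. Agent $i$ *touches* cut $k$ if $\partial_ie_k\ne0$, that is, if $\{i,s(i)\}$ meets $\{k,k+1\}$. Define
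$$W_k=\{z\in W:\partial_iz=0\text{ for every }i\text{ that does not touch }k\}.$$
Fix $q\in\{2,3\}$ with $q<n$. Let $\pi:W\to\mathbb R^q$ return the coefficients of $e_1,\dots,e_q$. These are the first $q$ prefix sums.

We always extend a curve $\gamma_k:[0,T]\to W_k$ to all real times by
$$\gamma_k(t)=\gamma_k(\bar t)+(t-\bar t)e_k,\tag{2}$$
where $\bar t$ is the point of $[0,T]$ nearest to $t$.

**Lemma 5.** *For $k\le q$, let $\gamma_k:[0,T]\to W_k$ be 1-Lipschitz with $\|\gamma_k\|\le T$. There is a moderate instance, with disjoint intervals $Z_1,\dots,Z_{n-1}\subset[0,1]$ carrying affine coordinates that depend only on $n$ and $T$, such that:*

1. *If $\varepsilon$ is below a constant depending only on $n$, every valid $\varepsilon$-envy-free multi-allocation has $a_k\in Z_k$ for $1\le k<n$. The coordinates $t_k$ of these cuts satisfy $\|\sum_{k\le q}\pi\gamma_k(t_k)\|=O(T\varepsilon)$.*
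2. *If this sum vanishes for some $t_1,\dots,t_q\in[0,T]$, then a valid envy-free multi-allocation exists.*

*Proof.* For $k>q$, let $\gamma_k$ be zero on $[0,T]$, extended by (2). Define
$$
\omega_{ik}(t)=(t-\bar t)+
\begin{cases}
\partial_i\gamma_k(\bar t)/\partial_ie_k&\text{if }i\text{ touches }k,\\
0&\text{otherwise.}
\end{cases}
$$
The second term has absolute value at most $2T$. Since $\gamma_k$ takes values in $W_k$,
$$\omega_{ik}(t)\,\partial_ie_k=\partial_i\gamma_k(t)\quad\text{for all }i,k,t.\tag{3}$$

*The instance.* Let $S=20nT$ and $D=30n^2S$. Let $Z_k=[\frac{2k-1}{2n-1},\frac{2k}{2n-1}]$, with an increasing affine coordinate $t\in[-D/3,T+D/3]$. Let $N_{ik}$ count the indices $j\le k$ outside $\{i,s(i)\}$. On $Z_k$, set
$$F_i=kD-SN_{ik}+\omega_{ik}(t),\qquad G=kD+(t-\bar t).$$
Set $F_i(0)=G(0)=0$, $F_i(1)=nD-(n-2)S$, and $G(1)=nD$. Interpolate linearly on the remaining intervals. Then $|F_i-G|\le2nS$ everywhere, and each $F_i$ is $L$-Lipschitz for a fixed multiple $L$ of $T$.

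Let $\varphi_i=F_i/(4nL)$ and $\kappa=(1-\varphi_i(1))/n$. Agent $i$ has density $\kappa+\varphi_i'$ on layer 1 and $\kappa$ elsewhere. As $|\varphi_i'|\le\frac1{4n}$, the instance is moderate. In a valid multi-allocation, the bundle containing slice $j$ is worth $\kappa+\varphi_i(a_j)-\varphi_i(a_{j-1})$ to agent $i$. We may thus compare slices by their $F_i$-increments, with tolerance $\eta=4nL\varepsilon$. Take $\varepsilon$ small enough that $\eta\le T$.

*Locating the cuts.* Let $\Delta_j=G(a_j)-G(a_{j-1})$. Every agent values slice $j$ within $4nS$ of $\Delta_j$, and every slice has an owner. Hence any two $\Delta_j$ differ by at most $8nS+\eta\le9nS$. Their mean is $D$, so
$$|G(a_k)-kD|\le9n^2S<D/3.$$
This forces $a_k\in Z_k$. With the convention $\omega_{i0}=\omega_{in}=0$, agent $i$ values slice $j$ at
$$D-S\cdot\mathbf 1[j\notin\{i,s(i)\}]+\omega_{ij}(t_j)-\omega_{i,j-1}(t_{j-1}).\tag{4}$$
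This is within $4T$ of $\Delta_j-S\cdot\mathbf 1[j\notin\{i,s(i)\}]$.

*Locating the owners.* Each agent $i$ values her own slice at least as much as slice $i$, up to $\eta$. Sum these inequalities. The $\Delta_j$ cancel, so the number of agents $i$ who own neither slice $i$ nor slice $s(i)$ is at most $(8nT+n\eta)/S<1$. Since $s$ is a single cycle, either every $i$ owns slice $i$ or every $i$ owns slice $s(i)$.

*The equation.* Let $z=\sum_{k<n}\gamma_k(t_k)$. By (3) and (4), agent $i$'s value for slice $i$ minus her value for slice $s(i)$ is $\partial_iz$. These numbers are therefore all at least $-\eta$, or all at most $\eta$. They sum to zero, so $\sum_i|\partial_iz|\le2n\eta$. Any two entries of $z$ then differ by at most $2n\eta$, and hence $\|z\|\le2n\eta$. Applying $\pi$ proves part 1.

For part 2, choose $t_k$ for $k>q$ so that $z=0$. This requires only $|t_k-\bar t_k|\le3nT$. Apart from the penalty $S$, every value in (4) is then within $6nT+4T<S/2$ of $D$. Since $\partial_iz=0$, slice $i$ is a favorite of agent $i$. In layer $j$, give her the time interval of slice $i+j-1$ modulo $n$. This multi-allocation is valid and envy-free. ∎

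It remains to answer queries using probes. Call a family of curves indexed by paths *local* if $T$ is fixed and each curve that depends on $P$ has the following form. It has $M+1$ consecutive time blocks fixed in advance. On block $v$, it is determined by a probe at $v$. Outside the interiors of the blocks, it does not depend on $P$.

**Lemma 6.** *For the instances built from a local family, a short query can be answered with $O(1)$ probes. The same holds for long queries under the following condition:*

$(\ast)$ *Whenever $i$ touches $k$, the first time at or after a given time at which $\partial_i\gamma_k$ takes a given value on $[0,T]$ can be found, or ruled out, with $O(1)$ probes.*

*Condition $(\ast)$ holds for any function $\partial_i\gamma_k$ that is strictly monotone on $[0,T]$.*

*Proof.* We have $U_{i,\sigma}(x)=\kappa x\sum_j\sigma_j+\sigma_1\varphi_i(x)$. The function $\varphi_i$ is known outside the interiors of the blocks, and one probe reveals it on a block. This handles eval queries.

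For a strictly monotone function, the known values at block endpoints identify the only block in whose interior a given value can occur. This proves the last assertion. It also handles cut queries with $\sum_j\sigma_j\ne0$, including all short ones, because $|\varphi_i'|\le\frac1{4n}<\kappa$.

If $\sum_j\sigma_j=0$, then $U_{i,\sigma}$ is zero or $\pm\varphi_i$. On the part $t\in[0,T]$ of $Z_k$, the function $\varphi_i$ is a known constant if $i$ does not touch $k$. Otherwise it is a known affine function of $\partial_i\gamma_k$. Applying $(\ast)$ to each curve answers the query. ∎

## 5 Lower bounds for envy-free multi-layered cake cutting

Each proof below constructs a local family in which $\|\sum_k\pi\gamma_k(t_k)\|$ can be below a small constant only if $t_1$ lies in block $p_\ell$. For $\varepsilon$ below a suitable multiple of $1/T$, Lemmas 5 and 6 then turn an $\varepsilon$-protocol into an algorithm for finding $p_\ell$, with $O(1)$ probes per query. In each construction, the exact pair from Lemma 4 makes the sum vanish. So every instance we use admits a valid envy-free multi-allocation.

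### 5.1 Three agents and three layers

With the linear gauge, draw a red point in the plane at $(x+f,h)$ and a blue point at $(y-f',h')$. The first coordinates differ by $E$. Lemma 4 therefore says that these *planar curves* come within distance less than 1 only when red is in block $p_\ell$. Each planar block has length $O(\Lambda)$.

**Theorem 2.** *For $n=m=3$, an $\varepsilon$-protocol using short queries needs $\Omega(\varepsilon^{-1/2})$ queries if deterministic, and $\Omega(\varepsilon^{-1/3})$ if randomized.*

*Proof.* Take $q=2$. Here $W_1=W_2=W$, and $\pi$ is bijective. Let $\pi\gamma_1$ be the red planar curve and $-\pi\gamma_2$ the blue one. Allotting time $O(\Lambda)$ to each block gives a local family with $T=O(\Lambda M)$.

Under (2), red arrives from the left and leaves to the right. Blue arrives from above and leaves downward. These are permitted tails, so $\|\pi\gamma_1(t_1)+\pi\gamma_2(t_2)\|<1$ reveals $p_\ell$.

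For deterministic protocols, take $\Gamma=\{1,\dots,M\}$. Then $T=O(M^2)$, so we may take $M=\Theta(\varepsilon^{-1/2})$ in Lemma 2. For randomized protocols, take $\Gamma=\{1,\dots,2H\}$ and $M=2H^2$. Then $T=O(H^3)$, and Lemma 3 applies with $b=1$. ∎

### 5.2 Four agents and four layers

A long knife can expose the preceding construction by asking when a curve next changes level. We hide the red curve by adding a steady drift, which the third cut absorbs. We hide the blue curve by winding both curves into a spiral.

**Theorem 3.** *For $n=m=4$, an $\varepsilon$-protocol using short and long queries needs $\Omega(\varepsilon^{-1/3})$ queries if deterministic, and $\Omega(\varepsilon^{-1/5})$ if randomized.*

*Proof.* Start with the planar curves without tails, in coordinates $(u,h)$. Put $X_j=X+11j/4$, and extend the curves as follows.

- Red descends along $u=X_3$ to level 0 and goes left to its starting point. After its last block, it goes right to $(X_1,2)$ and then upward.
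- Blue descends along $u=X_0$ to level 3 and goes left to its starting point. After its last block, it goes right to $(X_2,1)$ and then upward.

The blocks lie in $0\le u\le X$, with red levels in $[0,2]$ and blue levels in $[1,3]$. For $u>X-1$, their levels are exactly 2 and 1. Each added segment is consequently at distance at least 1 from the entire other curve. Thus a pair at distance less than 1 still reveals $p_\ell$.

Now apply the map
$$\Phi(u,h)=(u+h+2)\left(\sin\tfrac{2\pi u}{11},\ \cos\tfrac{2\pi u}{11}\right).$$
Suppose that two curve points $(u,h)$ and $(u',h')$, with $u\ge u'$, have images at Euclidean distance at most $1/4$. Both radii are at least 2, so the angles differ by at most $1/32$ of a turn. Hence $u-u'$ is within $11/32$ of a multiple of 11.

If this multiple were nonzero, we would have $u-u'>10$ and $u'<X$, so $h'\le3$. The radii would then differ by more than 7, which is impossible. Therefore $|u-u'|\le11/32$ and $|h-h'|\le1/4+11/32<1$. Such a pair of red and blue images again reveals $p_\ell$.

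Take $q=2$. We have $W_1=W$ and $W_2=\{z\in W:z_1=z_4\}$. The kernel of $\pi$ is spanned by $e_3\notin W_2$, so $\pi$ has a linear right inverse $\iota:\mathbb R^2\to W_2$.

Remove the four vertical half-lines, and let $\rho_1$ and $\rho_2$ be the images under $\Phi$ of the remaining red and blue curves. Each block has length $O(\Lambda M)$, and the added parts have length $O(M^2)$. We can thus parametrize both curves locally, with speed at most 1, on a common interval of length $O(\Lambda M^2)$. Set
$$\gamma_1(t)=\iota\rho_1(t)+Kte_3,\qquad\gamma_2(t)=-\iota\rho_2(t).$$
Every agent has $|\partial_ie_3|=1$. A sufficiently large constant $K$ therefore makes every $\partial_i\gamma_1$ strictly monotone. Slowing both curves by a constant factor meets the hypotheses of Lemma 5, with $T=O(\Lambda M^2)$.

The removed red half-lines map into the negative and positive first axis. The blue ones map into the positive and negative second axis. They are exactly the extensions of $\pi\gamma_1$ and $-\pi\gamma_2$ given by (2).

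It remains to check $(\ast)$ for $\gamma_2$. If $i$ touches cut 2, then $\partial_i\gamma_2$ is a nonzero multiple of $\langle\nu,\rho_2\rangle$ for a fixed Euclidean unit vector $\nu$. In block $v\ge1$, the blue planar curve covers every $u\in[11v,11v+11]$ and never exceeds $11v+11$. So the range of $\langle\nu,\rho_2\rangle$ on this block contains $[-11v,11v]$. On every block $v$, the range is contained in $[-11(v+2),11(v+2)]$.

To find the first occurrence of a value $r$, scan forward from the starting time, skipping blocks with $11(v+2)<|r|$. The scan ends no later than the first full block with $v\ge1$ and $11v\ge|r|$. It takes $O(1)$ probes.

Finally, choose $\Gamma$ as in Theorem 2. The two choices now give $T=O(M^3)$ and $T=O(H^5)$, respectively. ∎

### 5.3 Four or more agents: the optimal exponent

The planar constructions lose a polynomial factor because each block must have time to travel across a whole gap. We avoid this by letting a third cut compute $g(y-x)$ for the compressed gauge. A gap of length $B^r$ then needs a weight of only $2\cdot3^r$.

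**Theorem 4.** *Suppose that $n=m=4$ and only short queries are allowed, or that $n=m\ge5$ and both short and long queries are allowed. A deterministic $\varepsilon$-protocol needs at least*
$$\varepsilon^{-1}\,2^{-O(\sqrt{\log(1/\varepsilon)})}$$
*queries. A randomized one needs at least $\varepsilon^{-1/2}\,2^{-O(\sqrt{\log(1/\varepsilon)})}$.*

*Proof.* Take $q=3$, $M=B^d$, and $\Gamma=\{1,B,\dots,B^{d-1}\}$ with the compressed gauge. Let $\beta=1$ if $n=4$, and $\beta=2$ otherwise. Define the linear bijection
$$\Psi(a,b,c)=(a,\ c,\ \beta(b-a)),$$
whose inverse has norm at most 2. For a number $K\ge\Lambda$ chosen below, we want curves $\gamma_k$ in $W_k$ with
$$
\begin{aligned}
\pi\gamma_1&=\Psi(Kx,\ h,\ -f),\\
\pi\gamma_2&=\Psi(Kw,\ 0,\ g(w)),\\
\pi\gamma_3&=\Psi(-Ky,\ -h',\ -f').
\end{aligned}
$$
Here $(x,h,f)$ runs through the red blocks, $(y,h',f')$ runs through the blue blocks, and $w$ runs from $-1$ to $11B^{d-1}-4$.

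*The curves exist.* For $n=4$, the map $\pi$ is bijective and $W_1=W_3=W$. The curve $\gamma_2$ lies in the span of $e_2$ and $e_1-e_3=(1,-1,-1,1)$, which is $W_2$. For $n\ge5$, the subspaces of $W$ are
$$
\begin{aligned}
W_1&:\ z_3=z_5=\dots=z_n,\\
W_2&:\ z_1=z_4\ \text{ and }\ z_5=\dots=z_n,\\
W_3&:\ z_2=z_5=\dots=z_n.
\end{aligned}
$$
In each, $z_1,z_2,z_3$ are free and determine the other entries. So $\pi$ maps each subspace bijectively onto $\mathbb R^3$. Letting $x$, $w$, and $y$ increase at constant speed gives a local family with $T=O(KM)$. The curve $\gamma_2$ does not depend on $P$.

*Decoding.* Under (2), moving along $e_1$ changes $Kx$ and $h$ equally. Moving along $e_3$ decreases $h'$ and leaves $y$ fixed. Both extensions are permitted tails. Moving along $e_2$ replaces $g(w)$ by a number at most $-1$ at the start, and at least $2\Lambda+1$ at the end.

The three curves sum to
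$$\sum_k\pi\gamma_k=\Psi\big(K(x-y+w),\ h-h',\ g(w)-f-f'\big).$$
Suppose that this has norm at most $1/5$. Then each argument of $\Psi$ has absolute value at most $2/5$. Since $0\le f+f'\le2\Lambda$, the point of $\gamma_2$ is not on either extension. Since $g$ is $\Lambda$-Lipschitz and $K\ge\Lambda$, we have $|g(w)-g(y-x)|\le2/5$. Thus $|E|<1$ and $|h-h'|<1$, and Lemma 4 identifies $p_\ell$.

*Long queries for $n\ge5$.* The preimages of $\Psi(1,0,0)=(1,0,-2)$ in $W_1$ and $W_3$ are, respectively,
$$(1,-1,-2,\,2n-6,\,-2,\dots,-2)\quad\text{and}\quad(1,-1,-2,\,n-2,\,-1,\dots,-1).$$
The agents touching cut 1 compare the pairs $\{1,3\},\{n,2\},\{2,4\},\{4,1\}$. Those touching cut 3 compare $\{1,3\},\{3,5\},\{2,4\},\{4,1\}$. On each pair, the entries of the relevant vector are distinct integers.

Hence, for an agent touching cut 1, $\partial_i\gamma_1$ is a nonzero integer multiple of $Kx$ plus a fixed linear combination of $h$ and $f$. Both $h$ and $f$ are $\Lambda$-Lipschitz in $x$. Taking $K$ to be a sufficiently large constant multiple of $\Lambda$ makes $\partial_i\gamma_1$ strictly monotone. The same argument applies to $\gamma_3$, so $(\ast)$ holds. For $n=4$, we simply take $K=\Lambda$.

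*Parameters.* We now have $T=O(3^dM)$. The reduction therefore works whenever $3^dB^d\le c_0/\varepsilon$, for a constant $c_0>0$ depending only on $n$. Choose
$$d=\left\lceil\sqrt{\log_2(1/\varepsilon)}\right\rceil,\qquad B=\left\lfloor\tfrac13(c_0/\varepsilon)^{1/d}\right\rfloor.$$
For small $\varepsilon$, we have $2\le B\le2^{O(d)}$ and $M\ge c_0/(6^d\varepsilon)$. Lemma 2 gives the deterministic bound $\Omega(M/(dB))$.

For the randomized bound, let $H=\lfloor\sqrt{M/2}\rfloor$. Base-$B$ expansion writes each integer in $[H,2H)$ as a sum of at most $dB$ elements of $\Gamma$. Lemma 3 then gives $\Omega(\sqrt M/(dB))$. ∎

Together with Lemma 1, this shows that the deterministic query complexity is $\varepsilon^{-1+o(1)}$ in the settings of Theorem 4.

## 6 Discussion

When there are as many layers as agents, feasibility makes contiguous envy-free division expensive even for very small groups. Several questions remain.

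- **Three agents with a long knife.** Theorem 2 covers short queries only, and our way of hiding the red curve needs a third cut. We do not know whether long knives give a polylogarithmic protocol for three agents and three layers. If they do, they are exponentially more powerful than short knives for this task.

- **The remaining exponents.** We have no matching upper bounds for Theorems 2 and 3, or for randomized protocols. In particular, it is open whether randomization can beat the grid protocol by a polynomial factor.

- **More agents than layers.** Lemma 5 relies on every agent being busy at all times. It says nothing about, for example, four agents and two layers, where agents may be idle.

- **Proportionality.** Theorem 1 rules out implementing the recursion of Hosseini et al. through a general subroutine for exact majority switching points. It does not rule out other protocols for contiguous proportional multi-allocations.
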